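\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,times,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\bh}{\hat{\beta}}
\newcommand{\SigX}{\widehat{\Sigma}_X}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cond}{Condition}

\begin{document}

\title{The cost of surplus dimensions in weighted envelope estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An envelope model fitted above its true dimension is still correct, but it is less efficient. We determine how much less when the number of responses $r$ satisfies $\surd n\ll r\ll n$ and the immaterial variances are spread over an interval. A surplus of order $n/r$, a vanishing fraction of the available dimensions, removes a fixed fraction of the efficiency gain. We find the limiting loss and deviance in closed form along the whole path of dimensions. We then locate the \textsc{bic} weighted envelope estimator on this path and show that its weights provide no first-order smoothing. With $p$ predictors and log variances uniform on an interval of length $L$, it keeps the fraction $1-(1-r_0^2/r^2)^{1/2}$ of the gain when $r$ exceeds $r_0=L(np\log n)^{1/2}/\pi$. The main tool is a sharp arcsine inequality for nearly reducing subspaces.
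\end{abstract}

\noindent\emph{Keywords}: Envelope Models; High-Dimensional Response; Model Averaging; Model Selection; Overfitting.

\section{Introduction}

Consider $n$ independent observations from the multivariate linear regression
\begin{equation}\label{model}
Y=\alpha+\beta X+\varepsilon,\qquad \varepsilon\sim N(0,\Sigma),
\end{equation}
with $r$ responses and $p$ centered nonrandom predictors. The envelope estimator of Cook et al.\ (2010) can be far more efficient than least squares when a subspace of small dimension $u$ contains the columns of $\beta$ and reduces $\Sigma$. Because $u$ is unknown, Eck and Cook (2017) averaged the envelope estimators $\bh_1,\ldots,\bh_r$ of all dimensions, with weights derived from the Bayesian Information Criterion (\textsc{bic}). For fixed $r$ they showed that the weights settle on $u$ quickly enough for the average to behave like $\bh_u$. The slowest error term in their theorem comes from the dimensions above $u$. Their cattle data show how much is at stake. The ratio of the least squares standard error to the envelope standard error falls from about $5.4$ at dimension $1$ to about $1.2$ at dimension $5$, and the weighted estimator lands at about $1.8$.

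In this article we ask how efficiency decays along the path $\bh_u,\bh_{u+1},\ldots,\bh_r$, and where on that path the weighted estimator lands when its weights have not settled on $u$. A count of parameters suggests that dimension $j$ forfeits about the fraction $j/r$ of the gain, and one might hope that averaging recovers some of it. We show that both expectations fail when there are many responses, and we give exact limits in their place.

Zhang and Mai (2018) proved consistency of \textsc{bic}-type selection without a likelihood, and Eck (2020) extended the weighted estimator to their setting. Both keep the number of responses fixed. Su et al.\ (2016) let it grow under sparsity. Kwon and Zou (2023) obtained limiting risks for many predictors, with $r$ fixed and the envelope known. Closest in spirit is the finding of Jacobson and Zou (2024) that a predictor envelope of small dimension often has nearly as many effective degrees of freedom as least squares. We know of no earlier formula for the loss of the weighted estimator when selection is inconsistent.

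\section{The Envelope Model}

The envelope is the smallest reducing subspace of $\Sigma$ that contains the columns of $\beta$. Let $u\geq1$ be its dimension, let $\Gamma$ be an orthonormal basis for it, and let $(\Gamma,\Gamma_o)$ be orthogonal. Then
\[
\beta=\Gamma\eta,\qquad \Sigma=\Gamma\Omega\Gamma^T+\Gamma_o\Omega_o\Gamma_o^T .
\]
We call the eigenvalues of $\Omega_o$ the immaterial variances.

Let $\bh_r$ be the least squares estimator. Let $S$ and $\SigX$ be the covariance matrices of the residuals and of the predictors, with divisor $n$, and put $B=\bh_r\SigX^{1/2}$. For an orthogonal matrix $(G,G_o)$ and the projection $P=GG^T$, define
\[
F(P)=\log|G^TSG|+\log|G_o^T(S+BB^T)G_o|-\log|S| .
\]
The maximum likelihood estimator at dimension $j$ is $\bh_j=P_j\bh_r$, where $P_j$ is any global minimizer of $F$ among projections of rank $j$ (Cook et al., 2010). Its deviance from the full model is $\lambda_j=nF(P_j)$. The fitted subspaces need not be nested. The models are nested, however, because an eigenvector of $\Omega_o$ can always be adjoined to the envelope. Thus $\lambda_j$ is nonincreasing in $j$.

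\begin{cond}\label{c1}
As $n\to\infty$, $r/n\to0$ and $r^2/n\to\infty$.
\end{cond}
\begin{cond}\label{c2}
The quantities $p$, $u$, $\Omega$ and $\eta$ are fixed, $\SigX\to\Sigma_X>0$, and the logarithms of the immaterial variances lie in a fixed compact interval $\I$.
\end{cond}
\begin{cond}\label{c3}
There is a probability density $f$ on $\I$, continuous and positive there, such that for each $\epsilon>0$ the number of these logarithms in an interval $\J\subset\I$ of length $\epsilon r/n$ is $\{1+o(1)\}r\int_\J f$, uniformly in $\J$.
\end{cond}

Condition \ref{c3} holds, for instance, when the logarithms are equally spaced quantiles of $f$. With $\|\cdot\|$ the Frobenius norm, we measure error by the standardized prediction loss
\[
\Loss(\bh)=(n/r)\,\|\Sigma^{-1/2}(\bh-\beta)\SigX^{1/2}\|^2 .
\]
Since $r\Loss(\bh_r)\sim\chi^2_{pr}$, least squares has limiting loss $p$. We shall see that $\bh_u$ has limiting loss $\int vf$, where
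\[
v(x)=\tr\left[\eta\Sigma_X\eta^T\left\{\eta\Sigma_X\eta^T+\Omega^{-1}(\Omega-e^xI_u)^2\right\}^{-1}\right].
\]
This agrees with the fixed-$r$ variance of Cook et al.\ (2010). We have $v(x)<p$ unless $e^x$ is an eigenvalue of $\Omega$, so the envelope gain $\int(p-v)f$ is positive.

\section{Estimators with surplus dimensions}

The path of estimators is conveniently indexed by a level $a$ at which the density $f$ is cut. For $0<a<\infty$ and $x\in\I$, let
\[
\theta_a(x)=\arccos\min\{1,\,a/f(x)\},
\]
and, with integrals over $\I$, define
\[
\tau(a)=\frac{p}{2\pi^2a}\int\theta_a,\qquad
\Delta(a)=p\int\left\{\frac{a\theta_a}{2}+(1-\sin\theta_a)f\right\},\qquad
R(a)=\int\{v+(p-v)\sin\theta_a\}f .
\]
Extend these to $a=0$ and $a=\infty$ by taking limits. As $a$ increases from $0$ to $\max f$, $\tau(a)$ decreases strictly and continuously from $\infty$ to $0$. All three functions are constant for $a\geq\max f$. The proofs of the following theorems are in the Supplement.

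\begin{thm}\label{t1}
Assume Conditions \ref{c1}--\ref{c3} and let $0\leq a\leq\infty$. Let $j\geq u$ be a dimension, possibly depending on the data, such that $jr/n\to\tau(a)$ in probability. Then, in probability,
\[
\lambda_j/r\to\Delta(a),\qquad \Loss(\bh_j)\to R(a).
\]
\end{thm}

Theorem \ref{t1} shows that the whole passage from the envelope estimator to least squares takes place while $j$ is of order $n/r$. The gain is intact if $j\ll n/r$ and gone if $j\gg n/r$. By Condition \ref{c1}, $n/r$ is a vanishing fraction of $r$.

The reason is that any direction within a narrow band of the spectrum of $S$ nearly reduces $S$. A single surplus dimension can therefore follow the least squares noise across the many eigenvectors in such a band. The same device proves the Weyl--von Neumann theorem (Kato, 1966, Ch.\ X). The best subspace, however, uses overlapping bands and absorbs only part of the noise. Of the noise that $\bh_u$ removes at log variance $x$, it takes back the fraction $\sin\theta_a(x)$. The gain is lost first where the immaterial variances are most crowded.

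\section{\textsc{bic} Weighted Estimators}

Up to a term that does not depend on $j$, the \textsc{bic} value at dimension $j$ is $b_j=\lambda_j+jp\gamma$ with $\gamma=\log n$. We allow any penalty with $1\leq\gamma=o(r)$. The weighted estimator of Eck and Cook (2017) is
\[
\bh_w=\sum_{j=1}^rw_j\bh_j,\qquad w_j=\frac{\exp(-b_j)}{\sum_{k=1}^r\exp(-b_k)},
\]
and the selected dimension $\hat u$ is a minimizer of $b_j$.

Theorem \ref{t1} does not by itself determine the loss of $\bh_w$. Estimators at neighboring dimensions could have equal losses but different errors, and their average would then be better than any of them. The next theorem rules this out. It needs no assumption on the shape of the spectrum.

\begin{thm}\label{t2}
Under Conditions \ref{c1} and \ref{c2},
\[
\sum_{j=1}^rw_j\|\bh_j-\bh_w\|^2=o_p(r/n).
\]
\end{thm}

The squared error of least squares has order $r/n$. On that scale, the candidates that receive appreciable weight are indistinguishable from one another, even when their dimensions are far from $u$.

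\begin{thm}\label{t3}
Assume Conditions \ref{c1}--\ref{c3} and suppose that $(np\gamma)^{1/2}/(\pi r)\to a\in[0,\infty]$. Then, in probability,
\[
\hat u\,r/n\to\tau(a),\qquad \Loss(\bh_w)\to R(a),\qquad \Loss(\bh_{\hat u})\to R(a).
\]
\end{thm}

The weighted estimator keeps the full gain if and only if $a\geq\max f$. For $0<a<\max f$, the selected dimension diverges although $u$ is fixed:
\[
\hat u=\{1+o_p(1)\}\,\frac1{2\pi}\left(\frac{np}{\gamma}\right)^{1/2}\int\theta_a .
\]
The case $a=0$ covers \textsc{bic} when $r\gg(n\log n)^{1/2}$, and the Akaike criterion throughout Condition \ref{c1}. In that case the weighted estimator has the same limiting loss as least squares.

\section{Examples}

We give two examples in which the log variances are uniform on an interval of length $L$. Then $\theta_a$ is a constant $\theta$, and the fraction of the gain that is kept is $1-\sin\theta$, whatever the values of $\Omega$ and $\eta$.

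\medskip\noindent
\textit{Example 1:} For a prescribed dimension $j$, the angle is determined by
\[
\frac{jr}{n}\to\frac{pL^2\theta}{2\pi^2\cos\theta}.
\]
Half of the gain is lost at $\theta=\pi/6$, that is, at $j\approx0.031\,pL^2n/r$.

\medskip\noindent
\textit{Example 2:} For \textsc{bic} weights, let $r_0=L(np\log n)^{1/2}/\pi$. Then $\cos\theta$ is the limit of $\min(1,r_0/r)$. Table \ref{tab} evaluates the formulas in Theorem \ref{t3}. The loss begins abruptly: exceeding $r_0$ by $5\%$ costs $30\%$ of the gain.

\begin{table}[h!]
\begin{center}
\begin{tabular}{lcccccc}
$r/r_0$ & $\leq1$ & 1.05 & 1.25 & 1.5 & 2 & 4\\
fraction of the gain kept by $\bh_w$ & 1 & 0.70 & 0.40 & 0.25 & 0.13 & 0.03\\
$\hat u/\{L(np/\log n)^{1/2}\}$ & 0 & 0.049 & 0.102 & 0.134 & 0.167 & 0.210
\end{tabular}
\end{center}
\caption{Limits for the \textsc{bic} weighted estimator when the log variances are uniform.}
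\label{tab}
\end{table}

\section{Discussion}

With many responses, a selected dimension that is small relative to $r$ is not evidence of an efficiency gain, and averaging over dimensions does not recover what selection loses. Theorem \ref{t3} also gives the penalty needed to keep the gain, namely $\gamma\geq(\pi r\max f)^2/(np)$.

Our results concern normal errors, global maximizers of the likelihood, and convergence of the loss in probability. We have not treated the bootstrap or sequential fitting algorithms. The approximations improve with $r^2/n$, which is only of order $\log n$ in Table \ref{tab}, so convergence may be slow there.

Lemma \ref{arcsine} below may be of separate interest. It is related to Voiculescu's formula for the trace-class modulus of quasicentral approximation, which equals $\pi^{-1}$ times the integrated multiplicity of the absolutely continuous spectrum (Voiculescu, 2018, \S7). That formula concerns positive contractions increasing to the identity. Here we need a bound for a single projection that captures only part of a vector.

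\section{Supplementary material}

The Supplement below contains the proofs of Theorems \ref{t1}--\ref{t3}.

\newpage
\section*{Supplementary material for `The cost of surplus dimensions in weighted envelope estimation'}

Write $h=r/n$, $m=r-u$ and $d=p+u$. For projections we write $Q=I-P$ and $Q'=I-P'$, and $[A,P]=AP-PA$. The spectral norm is $\|\cdot\|_\op$, and order symbols for matrices refer to the Frobenius norm. The letter $C$ denotes constants that do not depend on $n$.

\subsection*{S1. A quadratic approximation to the deviance}

Define
\[
H(P)=\tfrac12\|S^{-1/2}[S,P]S^{-1/2}\|^2,\qquad J(P)=H(P)+\|S^{-1/2}QB\|^2 .
\]
In a basis where $S=\diag(e^{x_i})$, direct calculation gives
\begin{equation}\label{cosh}
H(P)=\sum_{i,k}P_{ik}^2\{\cosh(x_i-x_k)-1\}\geq\tfrac12\sum_{i,k}P_{ik}^2(x_i-x_k)^2=\|Q(\log S)P\|^2 .
\end{equation}

\begin{lem}\label{quad}
For every projection $P$, $\log\{1+J(P)\}\leq F(P)\leq J(P)$.
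\end{lem}

\begin{proof}
By \eqref{cosh}, $H=\tr(PSPS^{-1})-\tr P$. The matrices $(G^TSG)(G^TS^{-1}G)$ and $(G_o^TSG_o)(G_o^TS^{-1}G_o)$ have the same eigenvalues apart from $1$. These are $1+t_i=(1-\rho_i^2)^{-1}$, where the $\rho_i$ are the canonical correlations between the two blocks under $S$. Hence $H=\sum t_i$ and
\[
(G_o^TSG_o)^{-1}\leq G_o^TS^{-1}G_o\leq(1+H)(G_o^TSG_o)^{-1}.
\]
Let $t_i'$ be the eigenvalues of $B^TG_o(G_o^TSG_o)^{-1}G_o^TB$, with sum $H'$. The display gives $H+H'\leq J\leq(1+H)(1+H')-1$. Finally, $F=\sum\log(1+t_i)+\sum\log(1+t_i')$ lies between $\log\{(1+H)(1+H')\}$ and $H+H'$.
\end{proof}

\subsection*{S2. The arcsine inequality}

Let $\M$ be multiplication by $x$ on $L^2(\R,\mathbb C^m)$.

\begin{lem}\label{arcsine}
Let $P$ be a projection of rank $j$ whose range consists of compactly supported functions. Let $t_0>0$, and let $\mathcal V$ be a finite set such that the vectors $e^{ikt_0\M}\xi$, for $k\in\mathbb Z$ and $\xi\in\mathcal V$, are orthonormal. Then
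\[
\sum_{\xi\in\mathcal V}\arcsin\left(\|P\xi\|^2\right)\leq t_0\,j^{1/2}\,\|Q\M P\| .
\]
\end{lem}

\begin{proof}
Let $\mathcal R$ project onto the closed span of those vectors with $k\geq1$. Write $P=GG^*$ with $G^*G=I_j$, and put
\[
G_t=e^{it\M}Ge^{-itG^*\M G},\qquad T(t)=G_t^*\mathcal RG_t,\qquad \Phi(T)=\tr\arcsin T^{1/2}.
\]
Then $0\leq T(t)\leq I_j$, $G_t^*\dot G_t=0$ and $\|\dot G_t\|=\|Q\M P\|$. We bound $\Phi\{T(t_0)\}-\Phi\{T(0)\}$ from both sides.

If $y$ is a unit eigenvector of $T(t)$ with eigenvalue $\sigma$, then $\|(\mathcal R-\sigma)G_ty\|^2=\sigma(1-\sigma)$. Therefore
\[
|y^*\dot Ty|=2|\re\langle\dot G_ty,(\mathcal R-\sigma)G_ty\rangle|\leq2\{\sigma(1-\sigma)\}^{1/2}\|\dot G_ty\| .
\]
The function $\varphi_\delta(\sigma)=\arcsin\{\delta+(1-2\delta)\sigma\}^{1/2}$ is smooth on $[0,1]$, with derivative at most $\{4\sigma(1-\sigma)\}^{-1/2}$. Summing over an eigenbasis shows that the derivative of $\tr\varphi_\delta\{T(t)\}$ is at most $\sum_y\|\dot G_ty\|\leq j^{1/2}\|Q\M P\|$. Integrating and letting $\delta\to0$ gives the upper bound $t_0j^{1/2}\|Q\M P\|$.

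On the other hand, $e^{-it_0\M}\mathcal Re^{it_0\M}=\mathcal R+\sum\xi\xi^*$, so $T(t_0)$ is unitarily equivalent to $T(0)+\sum G^*\xi\xi^*G$. Add the terms one at a time. By interlacing, the term for $\xi$ moves the eigenvalues across nonoverlapping subintervals of $[0,1]$ of total length $q=\|P\xi\|^2$. It increases $\Phi$ by the integral of $\{4\sigma(1-\sigma)\}^{-1/2}$ over their union. This integral is smallest when the union is $[(1-q)/2,(1+q)/2]$, and it then equals $\arcsin q$.
\end{proof}

The translates of the following function will show that the inequality is sharp. Its limit at $\vartheta=\pi/2$ is a scaling function of Meyer's type (Meyer, 1992).

\begin{lem}\label{profile}
For $0<\vartheta<\pi/2$ there is a real function $\phi$ with orthonormal integer translates such that $\int x^2\phi^2=\vartheta^2/(4\pi^2)$ and $(\int\phi)^2=\sin\vartheta$.
\end{lem}

\begin{proof}
Choose $\varrho\in(0,1)$ with $\sin\vartheta=(1-\varrho^2)/(1+\varrho^2)$, and put $y_k=(\sin\vartheta)^{1/2}\varrho^{|k|}$ for $k\in\mathbb Z$. Then $\sum y_k^2=1$ and $\sum y_ky_{k+1}=\cos\vartheta$. Define the Fourier transform $\hat\phi(\omega)=\int e^{-i\omega x}\phi(x)\,dx$ by
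\[
\hat\phi\{2\pi(k+s)\}=\frac{y_k\sin\{(1-s)\vartheta\}+y_{k+1}\sin(s\vartheta)}{\sin\vartheta},\qquad 0\leq s\leq1 .
\]
It is real, even and absolutely continuous. As $s$ varies, the sequence on the right moves along a great circle of the unit sphere of $\ell^2(\mathbb Z)$ at speed $\vartheta$. Unit length gives orthonormality of the translates. The speed gives $\int x^2\phi^2=(2\pi)^{-1}\int(\hat\phi')^2=\vartheta^2/(4\pi^2)$. Finally, $\int\phi=y_0$.
\end{proof}

\subsection*{S3. The immaterial noise}

Use coordinates in which $\Gamma=(I_u,0)^T$. Denote the blocks of $S$ by $S_1,S_{o1},S_o$ and those of $B$ by $B_1,B_o$. Rotate the last $m$ coordinates so that $S_o=\diag(s_i)$, and put $A=\log S_o$. Let $\eta_n=\eta\SigX^{1/2}$ and $\eta_0=\eta\Sigma_X^{1/2}$.

By normal theory, the $m\times d$ matrix $\Xi=n^{1/2}(\Omega_o^{-1/2}B_o,\,S_o^{-1/2}S_{o1}\Omega^{-1/2})$ has independent standard normal entries and is independent of $S_o$. Also, in probability,
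\begin{equation}\label{facts}
\begin{gathered}
\|S-\Sigma\|_\op\to0,\qquad \|S_1-\Omega\|+\|B_1-\eta_n\|=o(h^{1/2}),\\
S_o^{-1/2}(B_o,\,S_{o1}\Omega^{-1/2})=n^{-1/2}\Xi+o(h^{1/2}).
\end{gathered}
\end{equation}

For $s>0$ define the $u\times d$ matrix
\[
K(s)=s^{-1/2}\left(\eta_0,\ (\Omega-sI_u)\Omega^{-1/2}\right).
\]
It has rank $u$. Otherwise some eigenvector of $\Omega$ would be orthogonal to $\eta$, contradicting the minimality of the envelope. Put $M=(KK^T)^{1/2}$ and $N'=K^TM^{-1}$, and let the $d\times p$ matrix $N(s)$ be a continuous orthonormal basis for the kernel of $K(s)$. Then $(N,N')$ is orthogonal and $K=MN'^T$.

For a matrix $V$ with rows $V_i$ and a matrix-valued function $\Phi$, let $V\star\Phi$ be the matrix with rows $V_i\Phi(s_i)$. Define
\[
Z=\Xi\star N,\qquad Z'=\Xi\star N',\qquad W=(Z,Z').
\]
The matrix $W$ is again standard normal and independent of $S_o$.

Divide the line into bins $\I_k=[k\ell,(k+1)\ell)$. Let $n_k$ be the number of $i$ with $\log s_i\in\I_k$, and let $W_k$ be $W$ with all other rows set to zero. Set $f=0$ outside $\I$.

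\begin{lem}\label{local}
There is a sequence $\ell=o(h)$ such that
\begin{equation}\label{regular}
\sum_k\Big\|r^{-1}W_k^TW_k-I_d\int_{\I_k}f\Big\|=o_p(\ell/h).
\end{equation}
\end{lem}

\begin{proof}
By a diagonal argument, it suffices to show that the sum is $o_p(1)$ when $\ell=\epsilon h$ with $\epsilon$ fixed. With probability tending to one, $O(1/\ell)$ bins are occupied. So $\sum_k\|W_k^TW_k-n_kI_d\|=O_p\{(r/\ell)^{1/2}\}=o_p(r)$, and it remains to control the counts.

We use the resolvent method (Pastur and Shcherbina, 2011), working in the unrotated coordinates. Fix $x$ in the interior of $\I$. Let $z=z_n$ satisfy $\re z\to e^x$, with $y=\im z$ a fixed positive multiple of $h$. Then $ny^2\to\infty$ and $ry\to\infty$. Put
\[
\G=(S_o-z)^{-1},\quad t=\{p+1+\tr(S_o\G)\}/n,\quad \bar t=Et,\quad \D=\{(1-\bar t)\Omega_o-z\}^{-1},
\]
and $\mu=E\im\tr\G=yE\|\G\|^2$. The matrix $nS_o$ is a sum of $n-p-1$ independent normal outer products. Gaussian integration by parts and the identity $S_o\G=I+z\G$ give
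\begin{equation}\label{stein}
E\G=\D+\D\Omega_oE\{(t-\bar t)\G\}+n^{-1}\D\Omega_oE(\G S_o\G).
\end{equation}

Let $\omega_i$ be the eigenvalues of $\Omega_o$. Since $\im\bar t\geq0$, the corresponding eigenvalue of $\D$ has modulus at most $C(|1-\re\bar t-\re z/\omega_i|+y)^{-1}$. By Condition \ref{c3}, an interval of length $y$ contains at most $Cry$ of the points $\re z/\omega_i$. Hence $\|\D\|^2\leq Cr/y$ and $|\tr\D|\leq Cr\log(1/y)$.

The Gaussian Poincar\'e inequality gives
\[
\mathrm{var}(\tr\G)\leq Cn^{-1}E\sum_is_i|s_i-z|^{-4}\leq C\mu/(ny^3),
\]
so $\mathrm{var}(t)\leq C\mu/(ny)^3$. Also $\|\G S_o\G\|\leq C\|\G\|/y$. Taking traces in \eqref{stein} and applying the Cauchy--Schwarz inequality, we obtain
\[
|E\tr\G-\tr\D|\leq C\{\mu+(r\mu)^{1/2}\}/(ny^2)=o(\mu+r).
\]
It follows that $\mu$ and $|E\tr\G|$ are $O\{r\log(1/y)\}$, and therefore $\bar t\to0$.

Now
\[
\im\tr\D=\sum_i\frac{y_i}{\{(1-\re\bar t)\omega_i-\re z\}^2+y_i^2},\qquad y_i=y+\omega_i\im\bar t .
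\]
The widths $y_i$ are at least $y$ and tend uniformly to zero, so Condition \ref{c3} gives $r^{-1}\im\tr\D\to\pi f(x)e^{-x}$. Thus $\mu/r$ has the same limit. By the variance bound, so does $r^{-1}\im\tr\G$, in probability.

For any sequence $x_n\to x$, this says that the Poisson integrals of the measures $(rh)^{-1}\sum_i\delta_{(s_i-e^{x_n})/h}$ converge, at every point of the upper half-plane, to that of $f(x)e^{-x}$ times Lebesgue measure. The measures therefore converge vaguely in probability. Consequently the histogram $f_n$, equal to $n_k/(r\ell)$ on $\I_k$, satisfies $f_n(x)\to f(x)$ in probability. Dominated convergence gives $E\int(f-f_n)_+\to0$. Since $\int f_n\leq1$, we conclude that $E\int|f_n-f|\to0$.
\end{proof}

Every subsequence has a further subsequence along which \eqref{facts} and \eqref{regular} hold almost surely. In Sections S4--S6 we fix such a subsequence and an outcome. The arguments there are deterministic and apply to every choice of minimizers and dimensions.

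\subsection*{S4. A reduced problem}

For projections $P$ on $\R^m$, let $H_o(P)$ be defined like $H(P)$ with $S_o$ in place of $S$. If $H_o(P)\to0$, then $\|[A,P]\|\to0$ by \eqref{cosh}. Polynomial approximation then shows that, for continuous $\varphi$ and $\Phi$,
\begin{equation}\label{commute}
\|[\varphi(A),P]\|_\op\to0,\qquad P(V\star\Phi)=(PV)\star\Phi+o(\|V\|).
\end{equation}
For $0<a<\infty$ put
\[
\mathcal C_a(P)=h^{-1}H_o(P)+r^{-1}\|QZ\|^2+\pi^2a^2h\rank P,\qquad
c(a)=p\int\{a\theta_a+(1-\sin\theta_a)f\}.
\]
Note that $c(a)=\Delta(a)+\pi^2a^2\tau(a)$.

\begin{lem}\label{variational}
We have $\min\mathcal C_a\to c(a)$. If $\mathcal C_a(P)\to c(a)$ along a sequence of projections, then $h\rank P\to\tau(a)$ and, for every continuous $\varphi$,
\begin{equation}\label{capture}
r^{-1}W^T\varphi(A)PW\to\diag(I_p,0)\int\varphi f\sin\theta_a .
\end{equation}
\end{lem}

\begin{proof}
We first embed the problem in $L^2(\R,\mathbb C^m)$. For $y\in\R^m$ and $x\in\I_k$, let $(\iota y)(x)$ be $\ell^{-1/2}y$ with the coordinates outside bin $k$ set to zero. Then $\iota$ is an isometry, $\|\M\iota-\iota A\|_\op\leq\ell$, and $\|\varphi(\M)\iota-\iota\varphi(A)\|_\op\to0$ for continuous $\varphi$. Write $W_k=U_k(W_k^TW_k)^{1/2}$ with $U_k^TU_k=I_d$, and let $U(x)=U_k$ on $\I_k$. From \eqref{regular} and the inequality $|s^{1/2}-t^{1/2}|^2\leq|s-t|$,
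\begin{equation}\label{flat}
\|r^{-1/2}\iota W-f^{1/2}U\|_{L^2}\to0 .
\end{equation}

\emph{Lower bound.} Suppose that $\mathcal C_a(P)$ is bounded, and let $j=\rank P$. Then $j=O(1/h)$ and \eqref{commute} applies. For $\varphi\geq0$, the left side of \eqref{capture} is $r^{-1}W^T\varphi(A)^{1/2}P\varphi(A)^{1/2}W+o(1)$, so its limit points lie between $0$ and $I_d\int\varphi f$. Along a subsequence it therefore converges, for all continuous $\varphi$, to $\int\varphi fq$, where $q$ is a matrix function with $0\leq q(x)\leq I_d$.

Let $\tilde P=\iota P\iota^*$ and let $e\in\R^d$ be a unit vector. By \eqref{commute} and \eqref{flat},
\[
\|\tilde P(gUe)\|^2\to\int g^2e^Tqe
\]
for $g=\varphi f^{1/2}$. By density, the same holds for every real $g\in L^2(\I)$.

Divide $\I$ into equal intervals $\J$ of length $\delta$, and let $e_1,\ldots,e_d$ be an orthonormal basis. Lemma \ref{arcsine} applies to $\tilde P$ and the vectors $\delta^{-1/2}1_\J Ue_i$, with $t_0=2\pi/\delta$. Moreover, $\|(I-\tilde P)\M\tilde P\|\leq\|QAP\|+\ell j^{1/2}$ and $\ell j\to0$. Thus
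\[
\sum_{i,\J}\delta\arcsin\Big(\delta^{-1}\int_\J e_i^Tqe_i\Big)\leq2\pi\liminf j^{1/2}\|QAP\| .
\]
Letting $\delta\to0$ gives
\begin{equation}\label{lower}
\sum_{i=1}^d\int\arcsin(e_i^Tqe_i)\leq2\pi\liminf j^{1/2}\|QAP\| .
\end{equation}
By \eqref{cosh},
\begin{equation}\label{square}
\mathcal C_a(P)\geq\{h^{-1/2}\|QAP\|-\pi a(hj)^{1/2}\}^2+2\pi aj^{1/2}\|QAP\|+r^{-1}\|QZ\|^2 .
\end{equation}
Choose the basis so that $e_1,\ldots,e_p$ span the first $p$ coordinates, and write $q_i=e_i^Tqe_i$. Then
\[
\liminf\mathcal C_a(P)\geq\sum_{i\leq p}\int\{a\arcsin q_i+(1-q_i)f\}+a\sum_{i>p}\int\arcsin q_i\geq c(a).
\]
The last step holds because the first integrand is strictly convex in $q_i$ and is minimized at $q_i=\sin\theta_a$.

If $\mathcal C_a(P)\to c(a)$, equality holds throughout. Then $q_i=\sin\theta_a$ for $i\leq p$ and $q_i=0$ for $i>p$, for every such basis. Since $q\geq0$, this forces $q=\diag(I_p,0)\sin\theta_a$. In addition, $2\pi j^{1/2}\|QAP\|\to p\int\theta_a$ and the square in \eqref{square} tends to zero, so $hj\to\tau(a)$. These limits do not depend on the subsequence.

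\emph{Upper bound.} By approximating $\theta_a$, it suffices to prove
\begin{equation}\label{upper}
\limsup\min\mathcal C_a\leq p\int\{a\vartheta+(1-\sin\vartheta)f\}
\end{equation}
for step functions $\vartheta$ with values in $[0,\pi/2)$.

Let $\J$ be a step on which $\vartheta>0$, and put $\nu=2\pi^2ah/\vartheta$. Take $\phi$ from Lemma \ref{profile}, and choose a continuous, compactly supported $\psi$ with $\int(1+x^2)(\psi-\phi)^2\leq\delta^2$. The sum over unit intervals of the $L^2$ norms of $\psi-\phi$ is then at most $C\delta$. Hence the Gram matrix of the integer translates of $\psi$ is within $C\delta$ of the identity in spectral norm. The two integrals in Lemma \ref{profile} also change by at most $C\delta$.

For integers $t$, let $\psi_t(x)=\nu^{-1/2}\psi(x/\nu-t)$. Keep $t$ if all bins meeting the convex hull of the support of $\psi_t$ lie in $\J$, have nonsingular $W_k^TW_k$, and contain no multiple of $h^{1/2}$. By \eqref{regular} and the positivity of $f$, only $o(1/h)$ bins in $\I$ are singular. So the number of indices kept is $\{1+o(1)\}|\J|/\nu$.

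For these $t$ and the coordinate vectors $e_1,\ldots,e_p$, put $V_{ti}=\iota^*(\psi_tUe_i)$. On a nonsingular bin, $U_k$ is supported on the rows of that bin. Therefore $\iota V_{ti}=\bar\psi_tUe_i$, where $\bar\psi_t$ is $\psi_t$ averaged over bins. Since $\ell/\nu\to0$, we have $\|\bar\psi_t-\psi_t\|\to0$ uniformly in $t$. Collect the vectors from all steps in a matrix $V$. Their supports have bounded overlap, so $\|V^TV-I\|_\op\leq C\delta+o(1)$.

Let $P$ project onto the columns of $V$. Then
\[
\|QAP\|^2\leq(1+C\delta)\sum\|(A-t\nu)V_{ti}\|^2,\qquad
\|PZ\|^2\geq(1-C\delta)\sum(V_{ti}^TWe_i)^2 .
\]
Each term in the first sum is $\nu^2\{\int x^2\psi^2+o(1)\}$. By \eqref{flat} and Bessel's inequality, the step $\J$ contributes to $r^{-1}$ times the second sum the amount
\[
p\sum_t\Big(\int\psi_tf^{1/2}\Big)^2+o(1)\to p\Big(\int\psi\Big)^2\int_\J f .
\]
Also $P_{ik}=0$ unless $|\log s_i-\log s_k|\leq h^{1/2}$, so $H_o(P)=\{1+o(1)\}\|QAP\|^2$ by \eqref{cosh}.

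Up to $C\delta+o(1)$, the step $\J$ thus contributes at most $p|\J|a\vartheta/2$ to each of $h^{-1}H_o(P)$ and $\pi^2a^2h\rank P$, and at least $p\sin\vartheta\int_\J f$ to $r^{-1}\|PZ\|^2$. Since $r^{-1}\|Z\|^2\to p$, letting $\delta\to0$ proves \eqref{upper}.
\end{proof}

\subsection*{S5. Removal of the material part}

Say that a sequence of projections $P$ on $\R^r$ \emph{matches} $(P',D)$ if $P'$ is a projection on $\R^m$ with $H_o(P')=O(h)$, $D=Q'D$ is an $m\times u$ matrix with $D=O(h^{1/2})$, and
\begin{equation}\label{match}
\rank P=u+\rank P',\qquad P=\begin{pmatrix}I_u&D^T\\D&P'\end{pmatrix}+O(h).
\end{equation}
Every pair $(P',D)$ with the stated properties is matched by the projection onto the columns of $\left(\begin{smallmatrix}I_u&0\\D&P'\end{smallmatrix}\right)$. Let $N_1$ and $N_1'$ denote the first $p$ rows of $N$ and $N'$.

\begin{lem}\label{reduction}
(a) If $J(P)=O(h)$, then $P$ matches some $(P',D)$.

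(b) If $P$ matches $(P',D)$, then, with $\mathcal E=n^{-1/2}Q'Z'-D\star M$,
\[
J(P)=H_o(P')+n^{-1}\|Q'Z\|^2+\|\mathcal E\|^2+o(h).
\]

(c) If in addition $\mathcal E=o(h^{1/2})$, then $\Loss(P\bh_r)=r^{-1}\|(P'Z)\star N_1^T+Z'\star N_1'^T\|^2+o(1)$.
\end{lem}

\begin{proof}
First note that \eqref{match}, with $D=O(h^{1/2})$, implies the block expansions
\begin{equation}\label{blocks}
\begin{gathered}
{}[S,P]_{11}=O(h),\qquad [S,P]_{oo}=[S_o,P']+O(h),\\
[S,P]_{o1}=Q'S_{o1}+S_oD-D\Omega+o(h^{1/2}),\\
(QB)_1=O(h),\qquad (QB)_o=Q'B_o-D\eta_0+o(h^{1/2}).
\end{gathered}
\end{equation}

(a) Both $[S,P]$ and $QB$ are $O(h^{1/2})$, so $QS^kB=O(h^{1/2})$ for $0\leq k<u$. By \eqref{facts}, $S^kB=\Gamma\Omega^k\eta_n+O(h^{1/2})$. Minimality of the envelope implies that the columns of the matrices $\Omega^k\eta_0$, $0\leq k<u$, span $\R^u$. Hence $Q\Gamma=O(h^{1/2})$, which gives $Q_{11}=O(h)$ and $Q_{o1}=O(h^{1/2})$.

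The matrix $Q_{oo}-Q_{oo}^2=Q_{o1}Q_{o1}^T$ has trace $O(h)$. Rounding the eigenvalues of $Q_{oo}$ to $0$ or $1$ therefore gives a projection $Q'$ within $O(h)$ of $Q_{oo}$ in trace norm. Comparison of traces shows that $\rank Q'=\rank Q$ for large $n$. Since $Q_{o1}=Q_{o1}Q_{11}+Q_{oo}Q_{o1}$, \eqref{match} holds with $D=-Q'Q_{o1}$. Then \eqref{blocks} gives $H_o(P')=O(h)$.

(b) Replacing $S^{-1/2}$ by $\diag(\Omega^{-1/2},S_o^{-1/2})$ in $J(P)$ changes it by a factor $1+o(1)$. By \eqref{blocks}, \eqref{facts} and \eqref{commute},
\begin{align*}
J(P)&=H_o(P')+\left\|S_o^{-1/2}\left(Q'B_o-D\eta_0,\ (Q'S_{o1}+S_oD-D\Omega)\Omega^{-1/2}\right)\right\|^2+o(h)\\
&=H_o(P')+\|n^{-1/2}Q'\Xi-D\star K\|^2+o(h).
\end{align*}
The map $V\mapsto V\star(N,N')$ preserves norms. By \eqref{commute}, it sends the last matrix to $(n^{-1/2}Q'Z,\mathcal E)+o(h^{1/2})$.

(c) The upper block of $PB-\Gamma\eta_n$ is $o(h^{1/2})$. Its lower block, multiplied by $\Omega_o^{-1/2}$, is within $o(h^{1/2})$ of the first $p$ columns of $n^{-1/2}P'\Xi+D\star K$. We have $\Xi=Z\star N^T+Z'\star N'^T$, and
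\[
D\star K=(D\star M)\star N'^T=n^{-1/2}(Q'Z')\star N'^T+o(h^{1/2}).
\]
By \eqref{commute}, $n^{-1/2}P'\Xi+D\star K=n^{-1/2}\{(P'Z)\star N^T+Z'\star N'^T\}+o(h^{1/2})$.
\end{proof}

\subsection*{S6. Proof of Theorem \ref{t1}}

For $0<a<\infty$, put $\kappa_j(a)=\lambda_j/r+\pi^2a^2hj$. Given $P'$ with $H_o(P')=O(h)$, the choice $D=n^{-1/2}Q'(Z'\star M^{-1})$ makes $\mathcal E=o(h^{1/2})$, by \eqref{commute}. Taking $P'$ to minimize $\mathcal C_a$ and applying Lemmas \ref{quad}, \ref{variational} and \ref{reduction}(b), we get $\limsup\min_j\kappa_j(a)\leq c(a)$. Taking $P'=0$ gives $\limsup\lambda_u/r\leq p$.

Conversely, suppose that $\kappa_j(a)$ is bounded. By Lemma \ref{quad}, $J(P_j)=\{1+o(1)\}\lambda_j/n=O(h)$. So $P_j$ matches some $(P',D)$, and
\[
\kappa_j(a)=\mathcal C_a(P')+h^{-1}\|\mathcal E\|^2+o(1).
\]
Hence $\min_j\kappa_j(a)\to c(a)$.

Call a sequence of dimensions \emph{$a$-optimal} if $\kappa_j(a)\to c(a)$. For such a sequence, $\mathcal C_a(P')\to c(a)$ and $\mathcal E=o(h^{1/2})$. Lemma \ref{variational} gives $hj\to\tau(a)$, and therefore $\lambda_j/r\to\Delta(a)$. Now expand the square in Lemma \ref{reduction}(c) and use \eqref{regular}, \eqref{commute} and \eqref{capture}. The cross term vanishes in the limit, and
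\[
\Loss(\bh_j)\to\int\left\{\|N_1(e^x)\|^2\sin\theta_a(x)+\|N_1'(e^x)\|^2\right\}f(x)\,dx .
\]
Here $\|N_1'(e^x)\|^2=e^{-x}\tr\{\eta_0^T(KK^T)^{-1}\eta_0\}=v(x)$ and $\|N_1\|^2+\|N_1'\|^2=p$. The limit is thus $R(a)$.

It remains to consider an arbitrary sequence $j\geq u$ with $hj\to\tau(a)$. If $a<\max f$ and $a'>a$, an $a'$-optimal dimension is eventually smaller than $j$. Monotonicity of the deviance gives $\limsup\lambda_j/r\leq\Delta(a')$, and hence $\limsup\lambda_j/r\leq\Delta(a)$.

For $0<a<\max f$, this shows that $j$ is $a$-optimal. For $a=0$ it shows that $\lambda_j/r\to0$. Lemma \ref{quad} then gives $\|\bh_j-\bh_r\|^2=o(h)$, so the loss tends to $p=R(0)$. For $a\geq\max f$ we may take $a=\max f$. Then $\limsup\lambda_j/r\leq\limsup\lambda_u/r\leq p=c(a)$, so $j$ is again $a$-optimal. \qed

\subsection*{S7. Proof of Theorem \ref{t2}}

As in Leung and Barron (2006), we use Gaussian integration by parts to control the variance under exponential weights. Used directly, it gives only $O_p(r/n)$. The improvement comes from showing that the candidates differ essentially in only $o(r)$ directions.

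Condition on $S$ and work in its eigenbasis. With probability tending to one, the spectrum of $S$ lies in a fixed compact subset of $(0,\infty)$ and $H(\Gamma\Gamma^T)\leq Ch$; we assume both. The columns of $T=n^{1/2}B$ are independent and normal with covariance $\Sigma$. Put
\[
\Sigma_j=P_jSP_j+Q_j(S+BB^T)Q_j,\qquad g_j=\Sigma_j^{-1}Q_jT,\qquad \bar g=\sum_jw_jg_j,\qquad J_j=J(P_j).
\]
Then
\[
\|\Sigma_j^{-1}\|_\op\leq C,\qquad \|\Sigma_j-S\|^2\leq C(J_j+J_j^2),\qquad \|g_j\|^2\leq C\lambda_j\leq CnJ_j .
\]
The bound by $\lambda_j$ uses $t/(1+t)\leq\log(1+t)$ for the eigenvalues $t_i'$ in the proof of Lemma \ref{quad}.

Let $\Lambda=\min_jb_j\leq nJ(\Gamma\Gamma^T)+up\gamma$, so that $E\Lambda\leq Cr$. Since $\sum_je^{-jp\gamma}\leq1$, we have $\sum_jw_je^{\lambda_j}\leq e^\Lambda$. Under the weights, $\lambda_j$ therefore has mean at most $\Lambda$ and is stochastically smaller than $\Lambda$ plus a standard exponential variable. With Lemma \ref{quad}, this gives
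\begin{equation}\label{moments}
E\|\bar g\|^2\leq Cr,\qquad \sum_jw_jJ_j^k=O_p(h^k)\quad(k=1,2,3).
\end{equation}

\emph{The relevant directions.} Group the log eigenvalues of $S$ into $O(n^{1/2})$ bins, now of length $n^{-1/2}$. Let $T_k$ consist of the $n_k$ rows of $T$ in bin $k$, and let $\sigma_k^2$ be the smallest eigenvalue of $T_k^TT_k$. Put $\rho=(r/n^{1/2})^{1/2}$, so that $\rho\to\infty$. Let $\chi$ equal $1$ on $[0,1]$, equal $0$ on $[2,\infty)$ and be linear in between, and put $\chi_k=\chi(\sigma_k/\rho^{1/2})$. Let $\Pi$ be block diagonal with blocks
\[
\Pi_k=\chi_kI+(1-\chi_k)T_k(T_k^TT_k)^{-1}T_k^T,
\]
the second term being zero when $\chi_k=1$. Then $0\leq\Pi\leq I$, and $\Pi$ is a Lipschitz function of $T$ with $\|\nabla\Pi\|^2\leq C\sum n_k/\rho=o(r)$.

Also $\tr\Pi_k\leq p+n_k1(\sigma_k^2<4\rho)$. Bins with $n_k\leq C\rho$ contain $O(r/\rho)$ rows in all. In any other bin, standardizing $T_k$ and projecting out its mean shows that $T_k^TT_k$ dominates a fixed multiple of a standard Wishart matrix with $n_k-p$ degrees of freedom. If $C$ is large enough, $\mathrm{pr}(\sigma_k^2<4\rho)\to0$ uniformly over these bins. Hence $E\|\Pi\|^2\leq E\tr\Pi=o(r)$.

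\emph{The other directions.} The minimizer $P_j$ is stationary under rotations. Equivalently, with $P_j$ fixed, $F$ is stationary under $(S,B)\mapsto(e^\Theta Se^{-\Theta},e^\Theta B)$ at $\Theta=0$, for skew-symmetric $\Theta$. Differentiation gives
\[
g_jT^T-Tg_j^T=n[S,\Sigma_j^{-1}-S^{-1}].
\]
Take the diagonal block for bin $k$. The eigenvalues of $S$ in this bin differ by at most $Cn^{-1/2}$, so the block on the right has norm at most $Cn^{1/2}\|(\Sigma_j^{-1}-S^{-1})_{kk}\|$. Multiplying on the left by the projection orthogonal to $T_k$ removes the term $T_kg_{jk}^T$. Since $\sigma_k^2\geq\rho$ whenever $\Pi_k\neq I$, summation over the bins yields
\[
\|(I-\Pi)g_j\|^2\leq Cn\rho^{-1}\|\Sigma_j^{-1}-S^{-1}\|^2\leq Cn\rho^{-1}(J_j+J_j^2).
\]
By \eqref{moments},
\begin{equation}\label{outside}
\sum_jw_j\|(I-\Pi)g_j\|^2=o_p(r).
\end{equation}

\emph{Integration by parts.} As a function of $T$, $nF(P)$ has Hessian at most $2\|S^{-1}\|_\op I$ for every $P$. Hence $C\|T\|^2-\lambda_j$ is convex, and $\nabla\lambda_j=2g_j$ almost everywhere. The function $\Psi=\log\sum_je^{-b_j}$ therefore has gradient $-2\bar g$. In the sense of distributions,
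\[
\nabla^2\Psi\geq4\sum_jw_j(g_j-\bar g)\otimes(g_j-\bar g)-CI .
\]
Pair this inequality with $\Pi$, acting on each column, and integrate against the density of $T$. Integration by parts gives
\[
4E\sum_jw_j\langle g_j-\bar g,\Pi(g_j-\bar g)\rangle\leq-2E\langle\bar g,\zeta\rangle+CE\tr\Pi,
\]
where $\zeta=\Pi\Sigma^{-1}(T-ET)-\operatorname{div}\Pi$.

For a standard normal vector $\xi$ and a Lipschitz vector field $V$, two integrations by parts give $E(\xi^TV-\operatorname{div}V)^2\leq E\|V\|^2+E\|\nabla V\|^2$. Applied to each entry of $\zeta$, this shows that
\[
E\|\zeta\|^2\leq CE(\|\Pi\|^2+\|\nabla\Pi\|^2)=o(r).
\]
By \eqref{moments} and the Cauchy--Schwarz inequality, the preceding bound is $o(r)$. Since $\|g\|^2\leq2\langle g,\Pi g\rangle+2\|(I-\Pi)g\|^2$, this and \eqref{outside} give $\sum_jw_j\|g_j-\bar g\|^2=o_p(r)$.

Finally,
\[
n^{1/2}(\bh_r-\bh_j)\SigX^{1/2}=Q_jT=Sg_j+(\Sigma_j-S)g_j,
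\]
and \eqref{moments} gives $\sum_jw_j\|(\Sigma_j-S)g_j\|^2=O_p(rh)=o_p(r)$. The theorem follows. \qed

\subsection*{S8. Proof of Theorem \ref{t3}}

Let $\mathcal N=\{j:b_j\leq\min_kb_k+r^{1/2}\}$. Arguing along subsequences as in Section S6, we show that every sequence $j\in\mathcal N$ eventually has $j\geq u$ and satisfies $hj\to\tau(a)$. We have $b_j\leq b_u+r^{1/2}=O(r)$, so $j\geq u$ by Lemmas \ref{quad} and \ref{reduction}(a).

If $0<a<\infty$, then $p\gamma/r=\{1+o(1)\}\pi^2a^2h$. Hence $j$ is $a$-optimal and $hj\to\tau(a)$. If $a=\infty$, the bound $jp\gamma=O(r)$ gives $hj\to0$. If $a=0$, then $\limsup b_j/r\leq c(a')$ for every $a'>0$, so $\lambda_j/r\to0$. It follows that $\liminf\pi^2a'^2hj\geq c(a')$ for every $a'>0$. Since $c(a')/a'^2\to\infty$ as $a'\to0$, we obtain $hj\to\infty$.

Theorem \ref{t1} now gives $\Loss(\bh_j)\to R(a)$ for every choice of $j\in\mathcal N$, and in particular for $j=\hat u$. The total weight outside $\mathcal N$ is at most $r\exp(-r^{1/2})$, which tends to zero. By Theorem \ref{t2}, some $j\in\mathcal N$ therefore satisfies $\|\bh_j-\bh_w\|^2=o_p(h)$. Hence $\Loss(\bh_w)\to R(a)$ in probability. \qed

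\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression (with discussion). \emph{Statist. Sinica} 20, 927--1010.
\item Eck, D. J. (2020). General model-free weighted envelope estimation. arXiv:2002.01003.
\item Eck, D. J. and Cook, R. D. (2017). Weighted envelope estimation to handle variability in model selection. \emph{Biometrika} 104, 743--749.
\item Jacobson, T. and Zou, H. (2024). Do predictor envelopes really reduce dimension? \emph{J. Comput. Graph. Statist.} 33, 528--541.
\item Kato, T. (1966). \emph{Perturbation Theory for Linear Operators}. Springer.
\item Kwon, O.-R. and Zou, H. (2023). Enhanced response envelope via envelope regularization. arXiv:2301.04625.
\item Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inform. Theory} 52, 3396--3410.
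\item Meyer, Y. (1992). \emph{Wavelets and Operators}. Cambridge University Press.
\item Pastur, L. and Shcherbina, M. (2011). \emph{Eigenvalue Distribution of Large Random Matrices}. American Mathematical Society.
\item Su, Z., Zhu, G., Chen, X. and Yang, Y. (2016). Sparse envelope model: efficient estimation and response variable selection in multivariate linear regression. \emph{Biometrika} 103, 579--593.
\item Voiculescu, D.-V. (2018). Commutants mod normed ideals. arXiv:1810.12497.
\item Zhang, X. and Mai, Q. (2018). Model-free envelope dimension selection. \emph{Electron. J. Statist.} 12, 2193--2216.
\end{list}

\end{document}
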